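# FINITE TERMINATION OF HAN'S ALGORITHM WITH EXACT LINE SEARCH AND ARBITRARY LEAST SQUARES DIRECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han's algorithm minimizes $\|(Ax-b)_+\|$ by solving a least squares problem on the active rows of $A$ and searching along its solution. Han used the solution of minimum norm. Bramley and Winnicka showed that any solution within a fixed factor of the minimum norm will do. This paper removes that restriction. If the subproblems are solved exactly, then every choice of solutions gives finite termination with an exact line search, and convergence to the optimal residual with a Wolfe line search. When the directions exceed the minimum norm by a factor of at most $C$, the optimality gap is halved every $O((\log\log C)^r)$ iterations, where $r$ is the rank of $A$ and the constant depends only on $A$ and the line search parameters. The earlier descent estimate gives $O(C^2)$. A fixed $7\times4$ system shows that order $\log\log C$ iterations can be needed.

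**1. Introduction.** Let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. A least squares solution of the possibly inconsistent system $Ax\le b$ is a minimizer of

$$f(x)=\tfrac12\|(Ax-b)_+\|^2, \tag{1}$$

where $\|\cdot\|$ is the two-norm and $v_+$ is the componentwise positive part of $v$. Han [5] gave a finite algorithm for this problem. At each iterate it collects the violated or tight inequalities in a set $I$, finds $d$ minimizing $\|A_I(x+d)-b_I\|$, and minimizes $f$ along $d$.

When $A_I$ lacks full column rank, $d$ is determined only up to a null vector of $A_I$. This ambiguity matters, because the null vector moves the inactive inequalities and can make the step as short as we please. Han excluded the difficulty by taking the minimum norm solution $d_{\rm svd}$. Bramley and Winnicka [1, Theorems 3.3 and 3.4] proved that $\nabla f(x^k)\to0$, and recovered finite termination, when $d$ comes from QR factorization with column pivoting. Their proof covers any rule with

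$$\|d\|\le C_R\|d_{\rm svd}\| \tag{2}$$

for a constant $C_R$ independent of the iteration. They identify this uniform bound as the central idea of their paper.

We show that (2) is unnecessary. All results are in exact arithmetic, and $A$ and $b$ are arbitrary.

- Let $d$ be any exact least squares solution, chosen anew at each iteration. With an exact line search the algorithm terminates at a minimizer of $f$. With a Wolfe line search it terminates or the residuals converge to the optimal residual (Theorem 3.4).
- If (2) does hold, the number of iterations needed to halve $f-\min f$ grows at most like a power of $\log\log C_R$, uniformly in $b$ and the starting point (Theorem 4.2).
- The dependence on $C_R$ cannot be made smaller than $\log\log C_R$. In particular, there is a fixed system and starting point for which every run with exact line search is finite, but the runs have unbounded length (Theorem 5.1).

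No proof based on a uniform decrease per iteration can give the first result, since no such decrease exists. We show instead that every very short step activates an inequality which, with few exceptions, stays active for much longer than the step itself. There are too few inequalities for this to go on indefinitely.

Section 2 collects the facts about $f$ that are needed. Section 3 states the algorithm, proves the main theorem, and compares it with related work. Section 4 bounds the number of iterations. Section 5 gives the lower bound, and shows that convergence can fail with simple backtracking or with approximate least squares solutions.

**2. Basics of the least squares inequality problem.** The rows of $A$ are $a_i^T$, and $A_I$, $v_I$ denote restrictions to the rows in $I$. We assume $A\ne0$, since otherwise every point is optimal. Put $v_-=(-v)_+$, $r=\operatorname{rank}A$, and $\chi=\max_I\|A_I^\dagger\|$, where $\dagger$ denotes the pseudo-inverse.

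The function $f$ is convex, and its gradient $A^T(Ax-b)_+$ has Lipschitz constant $\|A\|^2$. Its minimum $f^*$ is attained, and all minimizers have the same residual $z^*=(Ax^*-b)_+$, which satisfies $A^Tz^*=0$; see [5] and [1, Section 2]. Write $\Delta(x)=f(x)-f^*$.

We use Hoffman's theorem [6]: there is $\sigma>0$, depending only on $A$, such that whenever $\{x:Ax\le v\}$ is nonempty, its distance from any $x$ is at most $\sigma\|(Ax-v)_+\|$. The following consequences are standard.

PROPOSITION 2.1. *For every $x$, with $y=Ax-b$,*

$$\|y_+-z^*\|^2\le2\Delta(x),\qquad \|\nabla f(x)\|^2\le2\|A\|^2\Delta(x),\qquad \Delta(x)\le2\sigma^2\|\nabla f(x)\|^2 .$$

*Proof.* Since $A^Tz^*=0$, the number $z^{*T}y$ does not depend on $x$, and so equals $\|z^*\|^2$. Hence $z^{*T}y_+\ge\|z^*\|^2$, and expanding the square gives the first inequality. The second follows from the Lipschitz bound, applied to a gradient step of length $1/\|A\|^2$.

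The set of minimizers is $\{x:Ax-b\le z^*\}$. By Hoffman's theorem it contains a point $\bar x$ with $\|x-\bar x\|\le\sigma\|y_+-z^*\|\le\sigma\sqrt{2\Delta(x)}$. Convexity gives $\Delta(x)\le\|\nabla f(x)\|\,\|x-\bar x\|$, and the third inequality follows. □

**3. Han's algorithm with arbitrary directions.** Fix parameters $0<\alpha<1$ and $0\le\beta<1$. Write $y^k=Ax^k-b$, $P_k=\{i:y^k_i>0\}$ and $\Delta_k=\Delta(x^k)$.

**Given:** $A$, $b$ and a starting point $x^0$.

**Iterate:** While $\nabla f(x^k)\neq0$

- Choose any $I_k$ with $P_k\subseteq I_k\subseteq\{i:y_i^k\ge0\}$.
- Choose any $d^k$ minimizing $\|A_{I_k}d+y^k_{I_k}\|$. Put $g_k=\|A_{I_k}d^k\|$ and $\theta(s)=f(x^k+sd^k)$.
- Choose any $\lambda_k>0$ satisfying

$$\theta(\lambda_k)\le\theta(0)-\alpha\min\{\lambda_k,1\}\,g_k^2, \tag{3}$$

$$\theta'(\lambda_k)\ge-\beta g_k^2. \tag{4}$$

- Set $x^{k+1}=x^k+\lambda_kd^k$.

Han's rule is $I_k=\{i:y_i^k\ge0\}$. The freedom in $I_k$ also accommodates equations: write an equation as two inequalities and always keep exactly one of them in $I_k$. We will see that $\theta'(0)=-g_k^2$, so every step satisfying the usual Wolfe conditions is admissible. An *exact line search* takes any minimizer of $\theta$. Lemma 3.1 shows that this is admissible too.

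Put $u^k=Ad^k$, and let $w^k$ equal $y^k+u^k$ on $I_k$ and zero elsewhere. The normal equations for $d^k$ give

$$A^Tw^k=0,\qquad \nabla f(x^k)=-A_{I_k}^Tu^k_{I_k}. \tag{5}$$

Since $u^k_{I_k}$ lies in the range of $A_{I_k}$, we have $\|\nabla f(x^k)\|/\|A\|\le g_k\le\chi\|\nabla f(x^k)\|$. By Proposition 2.1,

$$\sqrt{\Delta_k}/\kappa\le g_k\le\kappa\sqrt{\Delta_k},\qquad \kappa=\sqrt2\,\|A\|\max\{\chi,\sigma\}\ge1. \tag{6}$$

The *growth factor* of step $k$ is $C_k=\|u^k\|/g_k$. Condition (2) implies $C_k\le\chi\|A\|C_R$. In this section no bound on $C_k$ is assumed.

If $i\in I_k$ and $y_i^k=u_i^k=0$, deleting $i$ from $I_k$ preserves the normal equations and changes none of $w^k$, $g_k$, $C_k$, $x^{k+1}$. We assume that all such indices have been deleted. On $I_k$ we have $y^{k+1}=(1-\lambda_k)y^k+\lambda_kw^k$, and therefore

$$\lambda_k<1\ \text{ and }\ i\in I_k\setminus I_{k+1}\quad\Longrightarrow\quad w_i^k<0. \tag{7}$$

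LEMMA 3.1. *An exact line search satisfies (3) and (4) with $\alpha=1/4$ and $\beta=0$. Every step satisfying (3) and (4) has the following properties.*

1. *$|y_i^{k+1}-y_i^k|\le\lambda_kg_k$ for $i\in I_k$, and $(y_j^{k+1})_+\le g_k\sqrt{2\lambda_k}$ for $j\notin I_k$.*
2. *$\lambda_k\ge(1-\beta)/C_k^2$.*
3. *$(1-\kappa^2\lambda_k)\Delta_k\le\Delta_{k+1}\le(1-\alpha\kappa^{-2}\min\{\lambda_k,1\})\Delta_k$.*
4. *If $\lambda_k\le(1-\beta)/2$, there is $j\notin I_k$ with $y_j^{k+1}>0$ and $y_j^{k+1}u_j^k\ge\eta g_k^2$, where $\eta=(1-\beta)/(2m)$.*

*Proof.* Omit the index $k$. Split $\theta=\phi+\psi$, where $\phi$ contains the terms of (1) with indices in $I$ and $\psi$ contains the rest. By (5), $\phi'(0)=(w_I-u_I)^Tu_I=-g^2$. The derivative $\phi'$ is nondecreasing with Lipschitz constant $g^2$, so

$$-g^2\le\phi'(s)\le-(1-s)g^2\qquad(s\ge0). \tag{8}$$

Since $y_j\le0$ outside $I$, we have $\psi(0)=\psi'(0)=0$ and

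$$\psi'(s)=\sum_{j\notin I,\ u_j>0}u_j(y_j+su_j)_+\qquad(s\ge0).$$

In particular $\psi'$ is convex.

The function $\theta$ is convex, piecewise quadratic and nonnegative, so it has a minimizer $\lambda$, and $\lambda>0$. There $\theta'(\lambda)=0$, so $\psi'(\lambda)\le g^2$ by (8). Hence $\psi'(s)\le sg^2/\lambda$ on $[0,\lambda]$. With $\ell=\min\{\lambda,1\}$ this gives $\theta'(s)\le-(1-2s/\ell)g^2$ on $[0,\ell]$. Integrating, $\theta(\lambda)\le\theta(\ell/2)\le\theta(0)-\ell g^2/4$.

Now let $\lambda$ be any admissible step. The first half of part 1 is the bound $|u_i|\le g$. The second half follows from $\psi(\lambda)\le\phi(0)-\phi(\lambda)\le\lambda g^2$. Part 2 follows from $(1-\beta)g^2\le\theta'(\lambda)-\theta'(0)\le\lambda\|u\|^2$. Part 3 follows from convexity, (3) and (6). Finally, (4) and (8) give $\psi'(\lambda)\ge(1-\beta-\lambda)g^2$, and part 4 follows by taking the largest term of $\psi'(\lambda)$. □

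A *block* is a finite or infinite set $B$ of consecutive step numbers. Its *duration* is $\tau(B)=\sum_{k\in B}\lambda_k$.

The next lemma is where exactness of the least squares solutions is essential. It says that while the positive residuals change little, an inequality that has been active cannot become very slack, however large the null space components are.

LEMMA 3.2. *There is $H\ge1$, depending only on $A$, with the following property. Let $B$ be a block in which $\lambda_k<1$ and $\|y_+^k-y_+^l\|_\infty\le\rho$ for all $k,l\in B$. If $l\le k$ are in $B$ and $i\in I_l$, then $y_i^k\ge-H\rho$.*

*Proof.* For $D\subseteq T\subseteq\{1,\dots,m\}$, call the pair $(T,D)$ *dependent* if there is a vector $\pi$ supported on $T$ with $A^T\pi=0$ and $\pi_i<0$ for all $i\in D$. For each dependent pair fix one such vector, scaled so that $\pi_i\le-1$ on $D$. Let $\omega\ge1$ bound the one-norms of these finitely many vectors. It depends only on $A$.

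Let $p$ be the first step of $B$, and put $T_k=I_p\cup\dots\cup I_k$. We claim that $(T_k,T_k\setminus I_{k+1})$ is dependent whenever $k,k+1\in B$. For $k=p$ the vector $w^p$ shows this, by (5) and (7). For $k>p$, let $\pi'$ be a vector for the preceding pair and consider $w^k+\epsilon\pi'$. An index in $T_k\setminus I_{k+1}$ is of one of two kinds.

- It lies in $I_k$. Then $w_i^k<0$ by (7).
- It lies in $T_{k-1}\setminus I_k$. Then $w_i^k=0$ and $\pi'_i<0$.

A sufficiently small $\epsilon>0$ therefore proves the claim.

Put $e_k=\max_{i\in T_k}(y_i^k)_-$, so that $e_p=0$. Suppose $k,k+1\in B$. Let $\pi$ be the vector fixed for the pair $(T_k,T_k\setminus I_{k+1})$, and let $l$ be the first step with $T_l=T_k$. Since $y_-^{k+1}$ vanishes on $I_{k+1}$, we have $e_{k+1}\le-\pi^Ty_-^{k+1}$. Since $A^T\pi=0$, we also have $\pi^Ty^{k+1}=\pi^Ty^l$. Thus

$$e_{k+1}\le\pi^T(y_+^l-y_+^{k+1})-\pi^Ty_-^l\le\omega(\rho+e_l).$$

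Either $l=p$ or $|T_{l-1}|<|T_k|$. Induction on $k$ now gives $e_{k+1}\le(2\omega)^{|T_k|}\rho$, and the lemma holds with $H=(2\omega)^m$. □

Set $c=\eta/(24\kappa^4H)$. Choose $\tau_0>0$, depending only on $A$ and $\beta$, so small that

$$\tau_0\le\min\Big\{\frac{1-\beta}2,\frac3{4\kappa^2}\Big\},\qquad \frac c{\sqrt{\tau_0}}>\max\{4m,\chi\|A\|\},\qquad m(4m)^{3/2}\tau_0^{1/4}\le c. \tag{9}$$

Call a block *short* if its duration is at most $\tau_0$. A *scale* for a block $B$ is a number $G$ with

$$G/(2\kappa^2)\le g_k\le G\qquad(k\in B).$$

Every short block has a scale. Indeed, if $p$ is its first step, Lemma 3.1(3) gives $\Delta_p\ge\Delta_k\ge(1-\kappa^2\tau_0)\Delta_p\ge\Delta_p/4$, so $G=\kappa\sqrt{\Delta_p}$ works by (6).

For each step with $\lambda_k\le\tau_0$, fix an index $j_k$ as in Lemma 3.1(4). We call it the *blocking index*, and call $h_k=y_{j_k}^{k+1}>0$ its *height*.

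LEMMA 3.3. *Let $B$ be a short block with duration $\tau$ and scale $G$.*

1. *If $k<l$ are in $B$, then $(y_{j_k}^l)_+\ge h_k-G\sum_{k<i<l}\lambda_i$.*
2. *If $k\in B$ and $j_k$ was also the blocking index of an earlier step of $B$, then $h_k\ge cG\lambda_k/\sqrt\tau$.*
3. *$B$ is finite. Moreover, one can delete at most $2m$ of its steps so that the remaining step lengths sum to at most $m\tau^{3/2}/c$.*

*Proof.* By Lemma 3.1(1), no component of $y_+$ decreases by more than $G\lambda_i$ in step $i$. This proves part 1.

For part 2 we first show that

$$\|y_+^k-y_+^l\|_\infty\le3G\sqrt\tau\qquad(k,l\in B). \tag{10}$$

Let $l<k$. From $x^l$ to $x^k$, a component of $y_+$ decreases by at most $G\tau$. If its index is active at all of the steps $l,\dots,k-1$, it also increases by at most $G\tau$. Otherwise, consider the last of these steps at which it is inactive. After that step the component is at most $G\sqrt{2\tau}$, and it then gains at most $G\tau$. Since $\tau\le1$, (10) follows.

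Now suppose $j=j_k=j_l$ with $l<k$ in $B$. Then $j\in I_{l+1}$, so Lemma 3.2 gives $y_j^k\ge-3HG\sqrt\tau$. Also $y_j^{k+1}\le G\sqrt{2\tau}$. Hence $0<\lambda_ku_j^k\le6HG\sqrt\tau$, and

$$h_k\ge\frac{\eta g_k^2}{u_j^k}\ge\frac{\eta G^2}{4\kappa^4}\cdot\frac{\lambda_k}{6HG\sqrt\tau}=\frac{cG\lambda_k}{\sqrt\tau}.$$

For part 3, let $k<l$ be successive steps of $B$ with the same blocking index $j$. Since $j\notin I_l$, we have $y_j^l\le0$, and part 1 gives

$$h_k\le G\sum_{k<i<l}\lambda_i. \tag{11}$$

For a fixed $j$ these ranges of summation are disjoint.

Suppose $B$ is infinite. It has a tail $B'$ in which every step has a blocking index that occurs both earlier and later in $B$. Summing part 2 and (11) over $B'$ gives

$$\frac{cG}{\sqrt\tau}\,\tau(B')\le\sum_{k\in B'}h_k\le mG\,\tau(B').$$

As $0<\tau(B')<\infty$, this contradicts (9). So $B$ is finite.

Delete the first and last occurrences of each blocking index. Part 2 and (11) apply to all remaining steps. Summing over them gives $(cG/\sqrt\tau)\sum\lambda_k\le mG\tau$, as required. □

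The main result can now be proved. Let $\delta_I$ be the distance from $z_I^*$ to the affine space $\{A_Ix-b_I:x\in\mathbb R^n\}$. Let $\delta=\delta(A,b)$ be the smallest positive number among the $\delta_I$ and the components of $z^*$, with $\delta=1$ if there is none.

THEOREM 3.4. *Let $A$, $b$ and $x^0$ be arbitrary, and let each $d^k$ be any exact solution of its least squares subproblem.*

1. *If the steps satisfy (3) and (4), then either the algorithm stops at a minimizer of $f$, or*
$$f(x^k)\to f^*,\qquad\nabla f(x^k)\to0,\qquad(Ax^k-b)_+\to z^*.$$
2. *If the line search is exact, the algorithm stops at a minimizer of $f$ after finitely many iterations. At most $m$ of them are taken once $2\Delta_k<\delta^2$.*

*Proof.* Suppose the algorithm does not stop. If $\sum\lambda_k$ were finite, some tail of the run would be an infinite short block, contrary to Lemma 3.3(3). Hence $\sum\min\{\lambda_k,1\}=\infty$, and Lemma 3.1(3) gives $\Delta_k\to0$. The other limits in part 1 follow from Proposition 2.1.

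For part 2 it now suffices to prove the last sentence. Consider a step with $2\Delta_k<\delta^2$, and write $I=I_k$. Then $\|y_+^k-z^*\|<\delta$, so the support of $z^*$ lies in $P_k\subseteq I$. Also $\delta_I\le\|y_I^k-z_I^*\|<\delta$, so $\delta_I=0$. Thus $z_I^*=A_I\bar x-b_I$ for some $\bar x$, and $A_I^Tz_I^*=A^Tz^*=0$. This makes $z_I^*$ the unique residual of the least squares subproblem, so $w^k=z^*$.

For $0\le s\le1$ we therefore have

$$y_I^k+su_I^k=(1-s)y_I^k+sz_I^*\ge0.$$

In the notation of Lemma 3.1, it follows that $\phi'(s)=-(1-s)g_k^2$ on $[0,1]$ and $\phi(1)=f^*$.

If $\psi(1)=0$, the line search reaches the value $f^*$ and the algorithm stops. Otherwise $\theta'(1)=\psi'(1)>0$, so $\lambda_k<1$. Then every positive residual stays positive. Moreover $\psi'(\lambda_k)=(1-\lambda_k)g_k^2>0$, so some residual outside $I$ becomes positive. Hence $P_{k+1}$ strictly contains $P_k$. Since $P_k$ is nonempty, this second case occurs at most $m-1$ times. □

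The final stage of this proof, in which the active set can only grow, follows the familiar pattern of the termination arguments of Han [5] and of Madsen and Nielsen [8]. The new content is Lemmas 3.2 and 3.3, which show that this stage is reached.

It is useful to compare the theorem with the other ways in which a singular subproblem has been handled. One is to assume it away, as in the finite Newton methods of Li and Swetits [7] and Mangasarian [9], where the relevant Hessians are nonsingular. Another is to regularize it, as do Carp, Popa and Şerban [2] and Golikov and Kaporin [4]. A third is to control the choice of solution, as in [5] and [1], which are the closest to the present work. Pınar [11] also proves finite termination of a modified Newton method for (1). For Huber regression, Chen and Pınar [3] relax the rank, direction and step restrictions of [8]. We know of no earlier proof that allows null space components of unrestricted size. The general theory of Wolfe line searches does not supply one, because Zoutendijk's theorem [10, Theorem 3.2] yields convergence only with control of the angle between $d^k$ and $-\nabla f(x^k)$.

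Theorem 3.4 covers, for example, column scalings that change without bound from one iteration to the next, and iterative solvers that are warm started and run to an exact solution. It also covers the direction $d^k=A_{I_k}^\dagger b_{I_k}-x^k$, whose null space component is unrelated to $\|d_{\rm svd}\|$.

**4. Dependence on the growth in the null space.** Suppose now that $C_k\le C$. Parts 2 and 3 of Lemma 3.1 show that $\Delta_k$ is halved every $O(C^2)$ iterations. This is also what the descent estimate in [1] gives when combined with Proposition 2.1. A much better bound follows by counting the steps in a short block.

LEMMA 4.1. *Let $0<\mu\le1/2$ and $L=2m\big(1+\log_{5/4}\log_2(1/\mu)\big)$. A short block in which every $\lambda_k\ge\mu$ has fewer than $(m+1)(L+1)^r$ steps.*

*Proof.* Fix a scale $G$ for the block. It is also a scale for every sub-block. Put $M=c/\sqrt{\tau_0}$, and delete the first occurrence of each blocking index. This removes at most $m$ steps and leaves at most $m+1$ blocks. Call these blocks and their sub-blocks *regular*. By Lemma 3.3(2), each of their steps satisfies

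$$h_k\ge MG\lambda_k. \tag{12}$$

For such a step, $u_{j_k}^k\ge h_k/\lambda_k>\chi\|A\|G$ by (9). On the other hand, a row $a_j^T$ in the row space of $A_{I_k}$ satisfies

$$|u_j^k|=|a_j^TA_{I_k}^\dagger A_{I_k}d^k|\le\chi\|A\|G.$$

Therefore

$$a_{j_k}^T\ \text{ is not in the row space of }A_{I_k}. \tag{13}$$

Define the *deficiency* of a nonempty regular block $B$ to be $r-\operatorname{rank}A_S$, where $S=\bigcap_{k\in B}I_k$. We show by induction on $\nu$ that a regular block of deficiency at most $\nu$ has at most $(L+1)^\nu-1$ steps. Taking $\nu=r$ and restoring the deleted steps will prove the lemma. By (13), no nonempty regular block has deficiency zero, which settles $\nu=0$.

Let $B$ have deficiency at most $\nu$. Put $B_1=B$. Having defined $B_i$, let $k_i$ be a step of $B_i$ with the largest $\lambda_k$. Let $B_{i+1}$ and $B_i'$ be the parts of $B_i$ before and after $k_i$. Stop at the first $q$ for which $B_{q+1}$ is empty. Then $B$ is the disjoint union of the sets $\{k_i\}\cup B_i'$ for $1\le i\le q$, and $\lambda_{k_1}\ge\dots\ge\lambda_{k_q}$.

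Write $\tau_i=\tau(B_i)$. By Lemma 3.3(3) and (9), some set of at most $2m$ steps accounts for at least three quarters of $\tau_i$. Hence

$$\lambda_{k_i}\ge\tau_i/(4m). \tag{14}$$

With (12) and (9) this gives $h_{k_i}>G\tau_i$. By Lemma 3.3(1), the index $j_{k_i}$ is active at every step of $B_i'$. Since $S\subseteq I_{k_i}$, (13) shows that $B_i'$ is empty or has deficiency at most $\nu-1$. By induction, $B$ has at most $q(L+1)^{\nu-1}$ steps.

It remains to bound $q$. If $i+2m\le q$, the $2m+1$ steps $k_i,\dots,k_{i+2m}$ all lie in $B_i$. At least one of them survives the deletion in Lemma 3.3(3). Using (14) and (9),

$$\lambda_{k_{i+2m}}\le\frac mc\,\tau_i^{3/2}\le\frac mc\,(4m)^{3/2}\lambda_{k_i}^{3/2}\le\lambda_{k_i}^{5/4}.$$

Since $\lambda_{k_1}\le1/2$, we get $\mu\le2^{-(5/4)^t}$ for $t=\lfloor(q-1)/(2m)\rfloor$. Thus $q\le2m(t+1)\le L$. Finally, $L(L+1)^{\nu-1}\le(L+1)^\nu-1$. □

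THEOREM 4.2. *There is a constant $K$, depending only on $A$, $\alpha$ and $\beta$, with the following property. Let $C\ge16$ and put*

$$N(C)=\big\lceil K(\log_2\log_2C)^r\big\rceil.$$

*For every $b$ and $x^0$, any $N(C)$ consecutive iterations with growth factors at most $C$ reduce $f-f^*$ by at least one half. If the line search is exact, all growth factors are at most $C$, and $\Delta_0>0$, the algorithm stops within*

$$m+N(C)\Big(1+\max\big\{0,\ \log_2(2\Delta_0/\delta^2)\big\}\Big)$$

*iterations.*

*Proof.* By Lemma 3.1(2) we may take $\mu=(1-\beta)/C^2$ in Lemma 4.1. Any $\lceil(m+1)(L+1)^r\rceil$ consecutive steps then have duration greater than $\tau_0$. As $\tau_0<1$, they also satisfy $\sum\min\{\lambda_k,1\}>\tau_0$. By Lemma 3.1(3), they multiply $\Delta$ by at most $\exp(-\alpha\tau_0/\kappa^2)$. Hence $\lceil\kappa^2/(\alpha\tau_0)\rceil$ such groups of steps suffice to halve $\Delta$.

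For $C\ge16$, the number $L+1$ is at most $\log_2\log_2C$ times a constant depending only on $m$ and $\beta$. This proves the first assertion. The second follows from Theorem 3.4(2). □

The constant $K$ is very large, and no attempt has been made to reduce it. The theorem describes the dependence on $C$ for a fixed matrix. It is not a polynomial bound in $m$ and $n$.

**5. Behaviour of the algorithm on small systems.** The first example shows that the double logarithm in Theorem 4.2 is really present. Let $x=(t,\xi_0,\xi_1,\xi_2)$, with the subscripts of $\xi$ read modulo 3. Consider the seven inequalities

$$o=1-t\le0,\qquad p_l=\xi_l\le0,\qquad q_l=\xi_l-\xi_{l-1}-t\le0\qquad(l=0,1,2). \tag{15}$$

They hold at $(1,0,0,0)$, so $f^*=0$.

THEOREM 5.1. *For the system (15) and every $N\ge1$, there is a run from $x^0=0$ with exact line search whose first $N$ growth factors are at most $2^{6\cdot2^N}$, and for which $f(x^N)>0.9f(x^0)$. No residual vanishes at $x^1,\dots,x^N$, so at these points the active set is the one given by Han's rule.*

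*Proof.* Let $J_l=\{o,p_l,p_{l-1},q_l\}$. For any $M$, let $\hat x$ be the point with

$$t=\tfrac34,\qquad\xi_l=\tfrac14,\qquad\xi_{l-1}=-\tfrac14,\qquad\xi_{l+1}=M.$$

Its residual vector $\hat y$ is as follows.

| $o$ | $p_l$ | $p_{l-1}$ | $q_l$ | $p_{l+1}$ | $q_{l+1}$ | $q_{l-1}$ |
|---|---|---|---|---|---|---|
| $1/4$ | $1/4$ | $-1/4$ | $-1/4$ | $M$ | $M-1$ | $-M-1$ |

The first four entries satisfy $A_{J_l}^T\hat y_{J_l}=0$. So $d=\hat x-x$ is a least squares direction whenever the active set is $J_l$.

Suppose that $M\ge8$, that $\|x\|_\infty\le\epsilon=1/(100M^2)$, and that $J_l$ is an allowed active set at $x$. We examine the step to $x'=x+\lambda d$.

We have $\|y\|^2\le(1+\epsilon)^2+30\epsilon^2\le1.01$ and $\|\hat y\|^2=3M^2+9/4$. Hence $\|u\|=\|\hat y-y\|\le2M$. The component $o$ of $u$ gives $g^2\ge(3/4-\epsilon)^2\ge1/2$, and $g^2\le\|y\|^2\le1.01$. The growth factor is therefore at most $\sqrt8M$, and Lemma 3.1(2) gives

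$$\lambda\ge1/(8M^2)>12\epsilon.$$

The inactive residual $p_{l+1}$ rises to at least $-\epsilon+\lambda(M-\epsilon)\ge\lambda(M-1)$. By Lemma 3.1(1) it is at most $g\sqrt{2\lambda}$. Therefore

$$\lambda\le2.02/(M-1)^2\le3/M^2.$$

Now $y'=(1-\lambda)y+\lambda\hat y$. The six residuals $p_i,q_i$ at $x$ have magnitude at most $3\epsilon<\lambda/4$. So at $x'$ they are nonzero and have the signs shown in the table. Moreover

$$\|x'\|_\infty\le\epsilon+\lambda M\le4/M,\qquad t'\le\epsilon+3\lambda/4\le0.04.$$

Thus the positive residuals at $x'$ are exactly those in $J_{l+1}$, the others are negative, and $f(x')\ge0.96^2/2>0.45$.

At $x^0=0$ we have $f=1/2$, and $J_0$ is an allowed active set. At step $k=0,\dots,N-1$ take $l=k$ and

$$M=M_k=2^{6\cdot2^{N-k}-9}.$$

Then $M_{N-1}=8$ and $M_k=512M_{k+1}^2$, so $4/M_k\le1/(100M_{k+1}^2)$. The assumptions above therefore hold at every step. All the growth factors are at most $\sqrt8M_0\le2^{6\cdot2^N}$. □

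For large $C$, taking $N=\lfloor\log_2\log_2C\rfloor-3$ gives that many iterations with growth factors at most $C$ in which the gap is not halved. Also, every run on (15) with exact line search is finite by Theorem 3.4, while no single bound covers all of them.

The remaining two examples concern the hypotheses of Theorem 3.4. The first shows that the curvature condition (4) cannot be replaced by backtracking.

PROPOSITION 5.2. *Suppose $\lambda_k$ is the first of $1,\frac12,\frac14,\dots$ that satisfies (3), with $\alpha\le1/2$. On the consistent system $1-t\le0$, $\xi\le0$, there are least squares directions for which $f(x^k)$ stays bounded away from zero.*

*Proof.* Start at $(t,\xi)=(0,-1)$. Suppose $x^k=(t_k,-4^{-k})$ with $0\le t_k<1$. Only the first inequality is active, so $d^k=(1-t_k,M)$ with $M=24\cdot4^k$ is a least squares direction.

The trial step $s_k=2^{-4k-5}$ moves $\xi$ to $-4^{-k-1}$. It reduces $f$ by $s_k(1-s_k/2)g_k^2$, and so satisfies (3). A trial step $s\ge2s_k$ moves $\xi$ to at least $sM/3$, and has $sM^2\ge36$. For such a step,

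$$\theta(s)\ge\theta(0)-s+s^2M^2/18>\theta(0).$$

Hence $\lambda_k=s_k$, and $t_k\le\sum_is_i=1/30$ for all $k$. □

The second shows that, when the null space components are unrestricted, no prescribed accuracy can substitute for exact least squares solutions.

PROPOSITION 5.3. *Let $\epsilon_0,\epsilon_1,\dots$ be any positive numbers. Consider the consistent system $1-t\le0$, $\xi_l\le0$ $(l=0,1,2)$. There is an infinite run with exact line search in which each $d^k$ is within $\epsilon_k$ of a least squares direction, but $f(x^k)\ge1/8$ for all $k$.*

*Proof.* Read subscripts of $\xi$ modulo 3. Put $\lambda_k=2^{-k-2}$ and $R_k=4/\epsilon_{k+1}$. We construct iterates with

$$t=t_k,\qquad\xi_k=v_k,\qquad\xi_{k+1}=-R_k,\qquad\xi_{k+2}<0,\qquad0<v_k\le\lambda_k\epsilon_k/2,$$

starting from any such point with $t_0=0$. Given $x^k$, let $v_{k+1}$ be the positive root of

$$v(v+R_k)=\lambda_k(1-\lambda_k)(1-t_k)^2.$$

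Then $v_{k+1}\le\lambda_k/R_k=\lambda_{k+1}\epsilon_{k+1}/2$. Define $x^{k+1}$ by

$$t_{k+1}=t_k+\lambda_k(1-t_k),\qquad\xi_k=-v_k,\qquad\xi_{k+1}=v_{k+1},\qquad\xi_{k+2}=-R_{k+1},$$

and put $d^k=(x^{k+1}-x^k)/\lambda_k$.

The equation for $v_{k+1}$ says that $\theta'(\lambda_k)=0$, so the line search is exact. Changing the $\xi_k$ component of $d^k$ from $-2v_k/\lambda_k$ to $-v_k$ gives a least squares direction, and this change is at most $\epsilon_k$. Finally $t_k\le\sum_i\lambda_i=1/2$, so $f(x^k)\ge1/8$. □

Thus a bound such as (2) remains a sensible safeguard in floating point computation, even though the exact algorithm does not need it.

**6. Summary and Future Work.** With exact subproblem solutions and an exact line search, Han's algorithm terminates whichever least squares solutions are chosen. With a Wolfe line search its residuals still converge to the optimal one. For a fixed matrix, a growth factor $C$ costs at most $O((\log\log C)^r)$ iterations per halving of the gap, and it can cost order $\log\log C$.

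The correct exponent, which in the worst case lies between 1 and $r$, has not been determined. It would also be useful to know how the accuracy of an inexact solver must be tied to the growth factor in order to exclude the behaviour of Proposition 5.3. Finally, Theorem 5.1 shows that the bound of $\max(m,n)+1$ iterations conjectured in [1] cannot extend to arbitrary least squares directions. The results here do not address that conjecture for minimum norm or pivoted QR directions.
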